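# Monte-Carlo Tree Search: Branching Factors Need Not Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo tree search explores an MDP by rollouts that all start at the current state. With $K$ actions, $B$ outcomes per action, and horizon $H$, the known worst-case guarantees for this scheme require about $(BK)^H$ rollouts, the size of the search tree. We show that the minimax number of rollouts is $\max\{B,K\}^{H+o(H)}$, and that $B$ can be replaced by the exponential of the transition entropy. The planner that attains this rate combines MC-backups with DP-backups, and it returns an entire near-optimal policy. With uniformly random rollouts, the product is unavoidable under every backup rule.

## 1 INTRODUCTION

A finite-horizon Markov decision process (MDP) $\langle S,A,P,R\rangle$ describes an agent that acts for $H$ steps. Action $a$ in state $s$ leads to state $s'$ with probability $P(s'|s,a)$ and earns a reward $R(s,a,s')\in[0,1]$. An online planner simulates the process from the current state $s_0$ and then recommends an action. Its *simple regret* is the value lost by taking that action and behaving optimally afterwards. With $K$ actions per state and $B$ outcomes per action, the search tree has up to $(BK)^H$ leaves.

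Monte-Carlo tree search (MCTS) explores this tree by rollouts from $s_0$. It passes information upward either by averaging sampled returns (*MC-backups*) or by applying Bellman's equation to its estimates (*DP-backups*) [14]. Feldman & Domshlak [10] compared the two. Their bounds for both become meaningful only after roughly $(BK)^H$ rollouts or more. They also observed that MC-backups do not overestimate in expectation, and so demand accuracy only along optimal actions. From this they argued informally that, in favorable cases, the dependence of MC-backups on the branching factors could drop to $B^H$.

To our knowledge, no later worst-case guarantee for rollouts from $s_0$ avoids the product. The bound for MDP-GapE [12] contains the factor $(BK)^{H-1}$. Open-loop planning [4] avoids $B$, but competes only with fixed action sequences. Other planners assume a stronger simulator, which can be restarted from any visited state. Among them, StOP [17] and TrailBlazer [11] still have $BK$ in their worst-case bounds for finite $B$. Sparse sampling [13] and multilevel methods [1, 2] remove $B$ by resampling visited states. That option is costly for a rollout planner, which may need $B^d$ attempts to return to a node at depth $d$.

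Here we determine the exponential rate of planning by rollouts. Its base is the larger of the two branching factors. For $B\ge K$, the order $B^H$ suggested in [10] is therefore attainable on *every* MDP, and it is optimal. For $B=K$, it is the square root of the size of the tree. We also show that the state branching factor enters the rate only through the entropy of the transitions, the parameter that [10] associated with "effective" branching.

## 2 BACKGROUND

Fix integers $K\ge2$ and $B\ge1$, and a real $B_e\in[1,B]$. Let $\mathcal M_H$ be the class of horizon-$H$ MDPs with at most $K$ actions per state, at most $B$ outcomes per action, and
$$\sum_{s'}P(s'|s,a)\ln\frac1{P(s'|s,a)}\le\ln B_e\qquad\text{for all }s,a .$$
Taking $B_e=B$ imposes no entropy restriction. We write $V$ and $Q$ for optimal values. All asymptotics are for $H\to\infty$ with the other parameters fixed, and $H$ is assumed large throughout.

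A *rollout planner* knows the class, but neither $P$ nor $R$. Each of its rollouts starts at $s_0$. The planner chooses the actions, using anything it has seen so far, and observes the resulting states and rewards.

We unfold the MDP into its tree of histories. We duplicate actions so that each internal node has exactly $K$. Each leaf gets a *payoff* in $[0,1]$, equal to its accumulated reward divided by $H$. Policies may depend on the history. A *dummy subtree* has deterministic transitions and zero payoffs.

## 3 WORST-CASE GUARANTEES: PRODUCT VS. MAXIMUM

**Proposition 1** *For every $\gamma>0$, there is a rollout planner that issues at most*
$$\max\{K,B_e\}^{H+o(H)}$$
*rollouts on each MDP in $\mathcal M_H$. With probability at least $1-e^{-H}$, it estimates every $Q(s_0,a)$ within $H^{-\gamma}$ and returns a policy whose value is within $H^{-\gamma}$ of optimal.*

**Proposition 2** *Suppose that a rollout planner with $n$ rollouts has simple regret below $1/5$, with probability at least $2/3$, on each MDP in $\mathcal M_H$. Then $n\ge\max\{K,B_e\}^{H-o(H)}$.*

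**Proposition 3** *If the planner in Proposition 2 chooses its rollout actions uniformly at random, then $n\ge(KB_e)^{H-o(H)}$.*

Proposition 1 is proved in Sections 4–6, and the lower bounds in Section 7.

Proposition 1 also yields an exponential-rate guarantee of the kind studied in [9, 10]. Let $n^*$ be its rollout count. Repeat the planner, and recommend the action with the largest median estimate. After $n$ rollouts, the simple regret exceeds $2H^{-\gamma}$ only if at least half of the completed runs fail. This has probability at most $e^{-\lfloor n/n^*\rfloor}$.

**Branching factors $B$ and $K$** Proposition 3 covers the algorithms $\mathsf{DP}$ and $\mathsf{MC_P}$ of [10], whose simulator data all come from uniform rollouts. No change of backup rule can remove their factor $(BK)^H$; the rollouts must be steered as well. Propositions 1 and 2 also show that learning a whole policy has the same worst-case exponential rate as choosing its first action.

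**The entropy of the transitions** Uncertainty does not affect the optimal rate until the entropy exceeds $\ln K$. Beyond that point, the number of actions does not affect it. For $K=B=20$, the optimal base is $20$, whereas uniform rollouts have base at least $400$.

**The roles of the two backups** Rollouts that repeat an action spread over its outcomes anyway, and each outcome can try a different next action. MC-backups are linear, so they can pool these trials. Outcome branching then pays for action exploration. DP-backups need every action at every outcome, which is why the factors multiply.

Our MC-backups alone give only a logarithmic guarantee. We therefore refine the estimates in stages of growing cost. DP-backups propagate the older, cheaper stages exactly, and MC-backups propagate only the newest increment. Whatever they miss is recovered by DP-backups one stage later. The main step is to show that these delays cost only a factor $e^{o(H)}$.

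**Earlier ideas used** Our action weights follow the reward-weighted update of Dayan & Hinton [8], and we analyze them with the standard mixture identity for logarithmic loss [7]. Nested rollouts appear in [5]. Correcting a cheap estimate with a few expensive samples is the multilevel principle [1]. Charging actions their value gaps is potential-based shaping [15]. The lower bound uses the known existence of locally indistinguishable distributions that differ on OR [3], together with a collision argument of the kind in [16].

**Limitations** The $o(H)$ term is large at practical horizons, so the planner establishes a rate and is not proposed for use. We count only rollouts. Proposition 3 does not cover $\mathsf{MC_M}$ of [10], which makes additional simulator calls.

## 4 BATCHES OF ROLLOUTS

Fix a constant $M>\max\{K,B_e\}$. We prove Proposition 1 with $M^He^{o(H)}$ rollouts. Letting $M$ decrease slowly enough with $H$ then gives the stated bound. Put $\kappa=H^{-\lceil\gamma\rceil-4}$.

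As $t\downarrow0$, the quantity $t^{-1}\ln\sum_i p_i^{1-t}$ decreases to the entropy of $p$. By Dini's theorem, the convergence is uniform over distributions on $B$ points. Hence there is a constant $t\in(0,1)$ such that
$$\sum_i p_i^{1-t}\le M^t \tag{1}$$
whenever $p$ is coordinatewise within $\kappa$ of a distribution on $B$ points with entropy at most $\ln B_e$.

We describe the planner as if rollouts were divisible. A *procedure* at a node $s$ has a *budget* $c\ge1$. It sees the transition probabilities at $s$, or the payoff if $s$ is a leaf. It also receives data from its caller and may use private randomness.

A procedure performs a sequence of *batches*, whose sizes sum to at most $c$. A batch of size $b\ge1$ selects one action $a$. At each outcome $s'$, it may run a procedure of budget at most $bP(s'|s,a)$ and collect the result. Procedures run one after another at the same node count as one procedure, with the sum of their budgets.

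**Lemma 1** *The simulator's randomness determines a tree $\widehat{\mathcal T}$ for which the following hold with probability at least $1-e^{-H^2}$.*

*(a) Its transitions satisfy (1).*

*(b) Each policy's expected payoffs in $\widehat{\mathcal T}$ and in the true tree differ by at most $5BH^2\kappa$.*

*(c) A procedure at its root with budget $c\le e^{H^{3/2}}$ can be executed with $c\cdot\mathrm{poly}(H)$ rollouts.*

*Proof.* For each node–action pair, draw the sequence of outcomes of its successive uses in advance. Let $n_0=2H^2/\kappa^2$. Consider all windows of at least $n_0$ consecutive uses among the first $e^{H^2}$. By Hoeffding's inequality and a union bound, every outcome frequency in every such window is within $\kappa$ of its probability, except with probability $4(BK)^He^{-2H^2}\le e^{-H^2}$. Assume that this event holds.

Give $\widehat{\mathcal T}$ the frequencies $\widehat P$ of the first $n_0$ uses. Replace each outcome with $\widehat P<4H\kappa$ by a dummy subtree. Then (a) holds. For (b), couple a run in the two trees. At each step, the outcomes differ with probability at most $B\kappa$, and a dummy subtree is entered with probability at most $4BH\kappa$.

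For (c), let $U_h=HKn_0(1+1/H)^{3h}$. We show by induction that a procedure of budget $c$ at height $h$ needs at most $cU_h$ rollouts through its node. A leaf needs one, and a dummy subtree needs none.

At an internal node, first use each action $n_0$ times, after which $\widehat P$ is known there. Execute a batch of size $b$ by taking its action in the next $\lceil(1+1/H)bU_{h-1}\rceil$ rollouts through the node. A non-dummy outcome occurs among them with frequency at least $\widehat P-2\kappa\ge\widehat P/(1+1/H)$. It therefore receives at least $b\widehat PU_{h-1}$ rollouts, which suffices for its procedure. The remainder of any surplus rollout is ignored and does not count as a use. The total is at most $cU_{h-1}\big((1+1/H)^2+1/H\big)\le cU_h$. ∎

Until Section 7 we work in $\widehat{\mathcal T}$, and $P$, $V$, $Q$ refer to that tree.

## 5 MC-BACKUPS WITHIN A BLOCK

Let $D=\lceil\ln^2H\rceil$. A *block* consists of a node $\bar s$ and the $D$ levels below it. Its bottom nodes are its leaves, denoted by $\ell$.

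**Sample sizes** Put $u_-=D^6$ and $u_+=\lceil D^{2/t}\rceil u_-$. We assign to each node of the block a sample size $u$, a multiplicity $J$, and a weight $W$. Start with $u(\bar s)=u_-$ and $W(\bar s)=1$. If $s'$ is an outcome of probability $p$ at $s$, let $J(s')$ be the least positive integer for which
$$\xi(s'):=\frac{u(s)J(s')}{Mp}\ge u_- .$$
Set $u(s')=\min\{u_+,\lfloor\xi(s')\rfloor\}$ and $W(s')=W(s)J(s')/p$. In particular,
$$u(s)J(s')/p\ge Mu(s'). \tag{2}$$

**Lemma 2** *Let $W^*=M^D\big(e^2(D+1)/\kappa\big)^{1/t}$. Any policy meets a node of the block with $W>W^*$ with probability at most $\kappa$.*

*Proof.* Consider one transition, and abbreviate $u=u(s)$, $u'=u(s')$, $\xi=\xi(s')$. Minimality of $J$ gives $\xi\le u/(Mp)+u_-$. By (1), $\mathbb E\xi^t\le u^t+u_-^t$.

Let $\alpha=Du_-^t$, so that $\alpha/u_+^t\le1/D$. Since $(\xi/u')^t\le1+1/D+(\xi/u_+)^t$,
$$\mathbb E\big[(\xi/u')^t(u'^t+\alpha)\big]\le(1+1/D)(\mathbb E\xi^t+\alpha)\le(1+1/D)^2(u^t+\alpha).$$
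Along a path, $W(\ell)=M^D\frac{u(\ell)}{u_-}\prod(\xi/u')$. Iterating the last display therefore gives $\mathbb E(W(\ell)/M^D)^t\le e^2(D+1)$. Since $W$ is nondecreasing along paths, Markov's inequality proves the claim. ∎

We *prune* the block by replacing each node with $W>W^*$ by a dummy subtree. Inside dummy subtrees, $u$ and $J$ follow the same rule as above, so (2) holds everywhere.

**The estimator** Let $f_1,f_2,\ldots$ be functions from the leaves of the pruned block to $[0,\bar f]$, where $\bar f=1+1/\kappa$. We define two mutually recursive routines. Every call uses fresh randomness.

- $X_k(s,a)$ averages $J(s')$ calls of $Y_k(s')$ at each outcome $s'$. It returns the sum of these averages, weighted by $P(s'|s,a)$.
- $Y_k(s)$ returns $f_k(s)$ at a leaf. Elsewhere, for each $i<k$ and each action $a$, it computes the average $\widehat Q_i(a)$ of $u(s)$ calls of $X_i(s,a)$. It forms the distribution
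$$p_k(a)\propto\prod_{i<k}\big(1+\widehat Q_i(a)\big).$$
It then draws *one* action $a$ uniformly and returns $Kp_k(a)X_k(s,a)$.

Thus only the indices below $k$ branch over all actions. We write $\mathbb E^\pi$ for expectation over the leaf that policy $\pi$ reaches from $\bar s$.

**Lemma 3** *For every $k$, we have $\mathbb EY_k(\bar s)\le\max_\pi\mathbb E^\pi f_k$ and $\mathbb EY_k(\bar s)^2\le(D+1)u_+\bar f^2$. For every policy $\pi$ and every $\bar k$,*
$$\sum_{k\le\bar k}\ln\big(1+\mathbb EY_k(\bar s)\big)\ \ge\ \sum_{k\le\bar k}\mathbb E^\pi\ln(1+f_k)-D\ln K-\frac{2\bar k}{D}. \tag{3}$$

*Proof.* Since $p_k$ is independent of $X_k$, we have $\mathbb EY_k(s)\le\max_a\mathbb EX_k(s,a)$. The first claim follows by induction.

For the second, we show that $\mathbb EY_k(s)^2\le(h+1)u(s)\bar f^2$ at height $h$ in the block. This is clear at leaves. By independence, induction, and (2),
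$$\mathbb EX_k(s,a)^2\le\bar f^2+\sum_{s'}\frac{P(s'|s,a)^2}{J(s')}\,hu(s')\bar f^2\le\Big(1+\frac{hu(s)}M\Big)\bar f^2 .$$
Now use $\mathbb EY_k(s)^2\le K\max_a\mathbb EX_k(s,a)^2$ and $K\le\min\{M,u(s)\}$.

For (3), define
$$\Gamma_k(s)=\mathbb E\ln\Big(1+\sum_ap_k(a)\widehat Q_k(a)\Big)$$
at internal nodes, where $\widehat Q_k(a)$ is a fresh average of $u(s)$ calls of $X_k(s,a)$. At leaves, put $\Gamma_k=\ln(1+f_k)$. By Jensen's inequality, $\Gamma_k(s)\le\ln(1+\mathbb EY_k(s))$. We will use
$$\ln(1+x)=\int_0^\infty e^{-\omega}(1-e^{-\omega x})\frac{d\omega}\omega . \tag{4}$$

*Step 1: actions.* Couple the indices by using a single sequence $\widehat Q_1,\widehat Q_2,\ldots$ at $s$. This does not change any $\Gamma_k(s)$. The definition of $p_k$ gives the telescoping identity
$$\prod_{k\le\bar k}\Big(1+\sum_ap_k(a)\widehat Q_k(a)\Big)=\frac1K\sum_a\prod_{k\le\bar k}\big(1+\widehat Q_k(a)\big).$$
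So, for every action $a$,
$$\sum_{k\le\bar k}\Gamma_k(s)\ge\sum_{k\le\bar k}\mathbb E\ln\big(1+\widehat Q_k(a)\big)-\ln K. \tag{5}$$

*Step 2: outcomes.* Let $n(s')=\lceil(1+D^{-2})Ku(s')\rceil$, and let $\bar Y_k(s')$ be the average of $n(s')$ calls of $Y_k(s')$. By (2), the number $\rho(s')=u(s)J(s')/P(s'|s,a)$ is at least $n(s')$. Hence
$$\mathbb Ee^{-\omega\widehat Q_k(a)}
=\prod_{s'}\Big(\mathbb Ee^{-\omega Y_k(s')/\rho(s')}\Big)^{\rho(s')P(s'|s,a)}
\le\prod_{s'}\Big(\mathbb Ee^{-\omega\bar Y_k(s')}\Big)^{P(s'|s,a)}
\le\sum_{s'}P(s'|s,a)\,\mathbb Ee^{-\omega\bar Y_k(s')}.$$
The first inequality is monotonicity of power means, and the second is the AM–GM inequality. By (4),
$$\mathbb E\ln\big(1+\widehat Q_k(a)\big)\ge\sum_{s'}P(s'|s,a)\,\mathbb E\ln\big(1+\bar Y_k(s')\big). \tag{6}$$
This is where the product is avoided: a sample spread over the outcomes does at least as well as a sample of the same size at one random outcome.

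*Step 3: from sampled actions to all actions.* We claim that
$$\mathbb E\ln\big(1+\bar Y_k(s')\big)\ge\Gamma_k(s')-2D^{-2}. \tag{7}$$
This is immediate at a leaf. Otherwise write $n=n(s')$ and $u=u(s')$. The $n$ calls use independent copies of $p_k$. Making them share one copy can only increase $\mathbb Ee^{-\omega\bar Y_k}$, because $(\mathbb Eg)^n\le\mathbb Eg^n$ for $g=\mathbb E[e^{-\omega Y_k/n}\mid p_k]$. By (4), it suffices to prove (7) with a shared copy.

By Chernoff's bound, each action is drawn at least $u$ times, except with probability $Ke^{-u/(4D^4)}\le Ke^{-D^2/4}$. This event is independent of $p_k$ and of the successive values of $X_k$ for each action. On it, keeping only the first $u$ values of each action gives
$$\bar Y_k\ge\frac{Ku}n\sum_ap_k(a)\widehat Q_k(a).$$
The left side of (7) is therefore at least $\Gamma_k(s')-\ln\frac n{Ku}-Ke^{-D^2/4}\ln(1+\bar f)$. This proves (7).

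Applying (5)–(7) at each of the $D$ levels along $\pi$ gives (3). ∎

**Budget** Suppose that the transitions of the pruned block are known, as are all but the last $T$ functions of a finite sequence $f_1,f_2,\ldots$. Calls with a known index, and calls in dummy subtrees, then need no batches. Suppose that each of the last $T$ functions can be evaluated at a leaf with budget $c$. Put $z=1+DKu_+$.

For the $j$th of these $T$ indices, a call of $Y$ at a non-dummy node $s$ of height $h$ needs budget at most
$$c\,z^j(1+1/D)^h\,W^*/W(s).$$
Indeed, by induction a call of $X$ is one batch of size $cz^j(1+1/D)^{h-1}W^*/W(s)$. By the definition of $W$, this batch pays for exactly $J(s')$ calls at each non-dummy outcome. The calls with earlier indices multiply the total by at most $1+Ku_+/(z-1)=1+1/D$. So any call of $Y$ at $\bar s$ needs budget at most
$$e\,z^TW^*c. \tag{8}$$

## 6 COMBINING MC- AND DP-BACKUPS

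We now estimate the value of a tree of height $h\le H$. Extend its leaves by deterministic steps that preserve the payoff, so that its height is a multiple of $D$. Cut it into layers of blocks, and prune every block. The remaining parameters are
$$N=\lceil H/D\rceil,\quad v=(\ln H)^{-1/7},\quad m=\lceil8vN\rceil,\quad T=\lceil vD\rceil,\quad L=\frac{2D\ln K}{T},\quad \nu=\Big\lceil\frac{4L}{v^2}\Big\rceil .$$
There are at most $N$ layers. Note that $L=O(v^{-1})$ and $\nu=O(v^{-3})$.

**Stages** Each node on a block boundary has estimates $0=x_0\le x_1\le\dots\le x_m\le1$, indexed by *stages*. At a leaf of the whole tree, $x_r$ is the payoff for all $r\ge1$. At dummy nodes, all the estimates are zero.

The random bits used for each node and stage are drawn once, independently of all others. Repeated requests for $x_r(s)$ thus return the same number.

Consider a block with root $\bar s$. Let $V_r$ and $Q_r$ be its optimal values when leaf $\ell$ pays $x_r(\ell)$. Put $d_r(\ell)=x_r(\ell)-x_{r-1}(\ell)$. Let $G_r(\ell)$ be the sum of the gaps $V_{r-1}(s)-Q_{r-1}(s,a)$ along the path from $\bar s$ to $\ell$. By telescoping, every policy satisfies
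$$\mathbb E^\pi G_r=V_{r-1}(\bar s)-\mathbb E^\pi x_{r-1}. \tag{9}$$
For $\lambda$ in the grid $\{\kappa,2\kappa,\ldots,1/\kappa\}$, define
$$f_{r,\lambda}=(1+\lambda d_r)\,e^{-\lambda G_r}.$$

A *schedule* is a list $(r_1,\lambda_1),\ldots,(r_j,\lambda_j)$ with $j\le\nu$ and $1\le r_1<\dots<r_j\le m$. It specifies the sequence of leaf functions that repeats $f_{r_1,\lambda_1}$ for $T$ indices, then $f_{r_2,\lambda_2}$ for $T$ indices, and so on.

The procedure for stage $r$ at $\bar s$ returns $x_0(\bar s),\ldots,x_r(\bar s)$. It works as follows.

1. Run stage $r-1$ at $\bar s$.
2. *DP-backups.* Run stage $r-1$ at every non-dummy leaf of the block, recording the transitions on the way. Compute $V_j$ and $Q_j$ for all $j<r$.
3. *MC-backups.* Take each schedule that ends in some $(r,\lambda)$, and each of its last $T$ indices $k$. Estimate $(\mathbb EY_k(\bar s)-1)/\lambda$ to within $\kappa$. Let $\Delta$ be the largest of these estimates.
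4. Set $x_r(\bar s)=\min\big\{1,\max\{x_{r-1}(\bar s),\,V_{r-1}(\bar s),\,V_{r-1}(\bar s)+\Delta-\kappa\}\big\}$.

In step 3, we estimate $\mathbb EY_k(\bar s)$ by the median of $8H^2$ averages, each of $4(D+1)u_+\bar f^2\kappa^{-4}$ calls. Condition on the random bits of the lower layers. By Lemma 3 and the inequalities of Chebyshev and Hoeffding, the error exceeds $\kappa^2\le\lambda\kappa$ with probability at most $e^{-H^2}$. There are $e^{O(H)}$ estimates in the whole tree. We condition on all the random bits, and assume that every estimate is accurate.

**Lemma 4** *Stage $m$ at the root needs budget $M^he^{o(H)}$, uniformly in $h\le H$.*

*Proof.* Running a procedure of budget $c$ at all non-dummy leaves of a block takes budget $K^DW^*c$. To see this, give a node $s$ of height $j$ the budget $K^jcW^*/W(s)$, split equally among its actions.

Step 3 makes at most $I=H^{O(\nu)}$ calls of $Y$ at $\bar s$. After step 2, only the last $T$ functions of each schedule are unknown, so (8) applies to these calls. Let $c_{i,r}$ be the budget for stage $r$ above $i$ layers. It suffices that
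$$c_{i,r}\ge c_{i,r-1}+K^DW^*c_{i-1,r-1}+eIz^TW^*c_{i-1,r}.$$
This holds for $c_{i,r}=C^iK^{Dr}$, where $C=2W^*(1+eIz^T)$. Finally,
$$\ln(C/M^D)=O(\nu\ln H+T\ln D)=o(D),$$
and $Dm=o(H)$. ∎

It remains to show that $m=o(N)$ stages suffice. DP-backups alone would lose one stage in each layer. The next lemma says that, with MC-backups added, most stages pass through a block almost intact. Each of the others still passes a positive share.

**Lemma 5** *At every block root, $x_r(\bar s)\le V_r(\bar s)$. Moreover, let $q_*=e^{-(L+2)/v}$. For every policy $\pi$, there are functions $q_r(\ell)\in(0,1]$ and a set of fewer than $\nu$ stages, called slow, such that for $1\le r\le m$:*

*(a) $x_r(\bar s)\ge\mathbb E^\pi[q_rx_r+(1-q_r)x_{r-1}]-3\kappa$.*

*(b) If $r$ is not slow, then $\mathbb E^\pi[1-q_r]\le v$.*

*(c) If $r$ is slow, then $\Pr^\pi\{q_r<q_*\}\le v$.*

*Proof.* At a dummy root, take $q_r=1$. Otherwise, we first show that
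$$\max_\pi\mathbb E^\pi f_{r,\lambda}\le1+\lambda\big(V_r(\bar s)-V_{r-1}(\bar s)\big). \tag{10}$$
Use backward induction, counting only the gaps from the current node $s$ onward. At a leaf there is equality. Let $b=V_r(s)-V_{r-1}(s)\ge0$. An action with gap $g$ has $Q_r(s,a)-Q_{r-1}(s,a)\le b+g$. Its value is therefore at most $e^{-\lambda g}(1+\lambda b+\lambda g)\le1+\lambda b$. This proves (10).

By Lemma 3 and (10), $V_{r-1}(\bar s)+\Delta-\kappa\le V_r(\bar s)$. Induction on $r$ gives $x_r(\bar s)\le V_r(\bar s)$. In particular, the cap at $1$ in step 4 has no effect.

Now fix $\pi$, and put $w_r=x_r(\bar s)+2\kappa-\mathbb E^\pi x_{r-1}$. Since $x_r(\bar s)\ge V_{r-1}(\bar s)$, we have $w_r\ge2\kappa$.

The routine $Y_k$ depends only on $f_1,\ldots,f_k$, and every prefix of a schedule is a schedule. So each index $k$ that belongs to an entry $(r,\lambda)$ of any schedule satisfies
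$$\mathbb EY_k(\bar s)-1\le\lambda\big(x_r(\bar s)+2\kappa-V_{r-1}(\bar s)\big).$$
Insert this into (3), using $\ln2+\frac12\ln y\le\ln(1+y)\le\ln2+\frac12(y-1)$ and then (9). Dividing by $T/2$, we obtain, for every schedule,
$$\sum_{i=1}^j\Big(\mathbb E^\pi\ln(1+\lambda_id_{r_i})-\lambda_iw_{r_i}\Big)\le L+\frac{4j}D. \tag{11}$$

The function $\phi_r(\lambda)=\mathbb E^\pi[d_r/(1+\lambda d_r)]$ is nonincreasing and $1$-Lipschitz, and $\phi_r(1/\kappa)\le\kappa<w_r$. Let $\lambda_r^*$ be the largest grid point with $\phi_r(\lambda_r^*)\ge w_r$, or $0$ if there is none. Define $q_r=1/(1+\lambda_r^*d_r)$. Then
$$w_r>\phi_r(\lambda_r^*+\kappa)\ge\mathbb E^\pi[q_rd_r]-\kappa,$$
which is (a).

Let $\psi(q)=\ln(1/q)-(1-q)$, and note that $\psi(q)\ge(1-q)^2/2$ on $(0,1]$. If $\lambda_r^*=0$, then $\psi(q_r)=0$. Otherwise $w_r\le\phi_r(\lambda^*_r)$, so the summand of (11) for $(r,\lambda_r^*)$ is at least $\mathbb E^\pi\psi(q_r)$. Hence the sum of $\mathbb E^\pi\psi(q_r)$ over any $j\le\nu$ stages is at most $L+4j/D$.

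Call $r$ slow if $\mathbb E^\pi\psi(q_r)>v^2/2$. Since $4/D\le v^2/4$, the existence of $\nu$ slow stages would imply $\nu v^2/4<L$, which is false. Claim (b) follows from the Cauchy–Schwarz inequality. Taking $j=1$ gives $\mathbb E^\pi\ln(1/q_r)\le L+2$, and Markov's inequality gives (c). ∎

The slow stages can differ from block to block, so they could follow the stage that matters. What prevents this is the share $q_*$ that is left behind at each delay.

**Lemma 6** *At the root, $V-5N\kappa\le x_m\le V$, where $V$ is the value before pruning.*

*Proof.* The upper bound follows from Lemma 5 by induction over the layers. By Lemma 2, the pruned tree has value $V'\ge V-N\kappa$. Follow an optimal policy of the pruned tree from the root.

Along this random path, maintain a distribution $\mu$ on $\{0,\ldots,m\}$, initially concentrated at $m$. On crossing a block to its leaf $\ell$, move a fraction $1-q_r(\ell)$ of the mass at $r$ to $r-1$, simultaneously for all $r\ge1$. By Lemma 5(a), the expectation of $\sum_r\mu_rx_r$ at the current node grows by at most $3\kappa$ per block. Write $F_r=\mu_0+\dots+\mu_r$. At the bottom of the tree, $x_r$ is the payoff for every $r\ge1$. Hence
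$$x_m(\text{root})\ge V'-3N\kappa-\mathbb EF_0^{\rm final}. \tag{12}$$

To bound the last term, let $\beta$ range over the powers of two in $[1,\sqrt N]$. There are $\Lambda=\Theta(\ln H)$ of them. Define
$$Z_\beta=\sum_{r=0}^me^{-r}F_r^\beta ,$$
which initially equals $e^{-m}$.

Put $y_r=\mu_r/F_r$, with $0/0=0$. Crossing a block changes $F_{r-1}=(1-y_r)F_r$ to $(1-q_ry_r)F_r$. So $Z_\beta$ increases by
$$e\sum_{r=1}^me^{-r}F_r^\beta\,\big[(1-q_ry_r)^\beta-(1-y_r)^\beta\big].$$
By convexity, each bracket is at most $1-q_r$. If $q_r\ge q_*$, the bracket is also at most
$$\eta_{\beta,r}:=\min\{\beta y_r,\;e^{-q_*\beta y_r}\}.$$
Let $\eta_\beta$ be the sum of $\eta_{\beta,r}$ over the slow stages of the block. It is determined before the block is crossed. By Lemma 5(b) and (c),
$$\mathbb E\big[Z_\beta^{\rm new}\mid\text{past}\big]\le\exp\big(e(v+\eta_\beta)\big)\,Z_\beta .$$
Dividing $Z_\beta$ by the product of these factors gives a supermartingale. By Markov's inequality, with probability at least $1-\Lambda e^{-vN}$, every $\beta$ satisfies
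$$Z_\beta^{\rm final}\le\exp\Big(-m+vN+evN+e\sum_{\rm blocks}\eta_\beta\Big). \tag{13}$$

A slow stage affects only a few values of $\beta$. In $\sum_\beta\eta_{\beta,r}$:

- the terms with $\beta y_r\le1$ sum to at most $2$;
- the terms with $\beta y_r>1/q_*$ sum to at most $1$;
- there are at most $\log_2(1/q_*)+1$ other terms, each at most $1$.

Thus, in each block,
$$\sum_\beta\eta_\beta\le\nu\big(\log_2(1/q_*)+4\big)=O(v^{-5})\le v\Lambda,$$
because $\Lambda=\Theta(v^{-7})$. So on every path, some $\beta$ has $\sum_{\rm blocks}\eta_\beta\le vN$.

For that $\beta$, (13) and $m\ge8vN$ give $(F_0^{\rm final})^\beta\le Z_\beta^{\rm final}\le e^{-vN}$. Since $\beta\le\sqrt N$,
$$\mathbb EF_0^{\rm final}\le e^{-v\sqrt N}+\Lambda e^{-vN}\le\kappa .$$
Substituting into (12) proves the lemma. ∎

**Proof of Proposition 1** To estimate $Q(s,a)$, apply the construction to the subtree at $s$, with all actions at $s$ replaced by copies of $a$. By Lemmas 4 and 6, all the action values at a node of height $h$ can be estimated within $5H\kappa$ with budget $C'M^h$, where $C'=e^{o(H)}$. A union bound makes these estimates correct at all nodes, except with probability $e^{O(H)-H^2}$.

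For a node $s$ at depth $d$, let $P(s)$ be the product of the outcome probabilities on its path. Call $s$ *likely* if $P(s)\ge\kappa^{1/t}M^{-d}$ and all its ancestors are likely. By (1), $(M^dP(s))^{-t}$ is a nonnegative supermartingale under any policy. By the maximal inequality, the policy leaves the likely nodes with probability at most $\kappa$.

Starting at the root, the planner does the following at a likely node. It estimates the action values and selects the action with the largest estimate. It then runs one batch of that action, which repeats the same routine at all likely outcomes that are not leaves. Elsewhere the policy is arbitrary.

At height $h$, the budget $hC'\kappa^{-1/t}M^HP(s)$ suffices. A $1/h$ fraction of it pays for the estimates, and the rest gives each outcome its budget. The budget at the root is $M^He^{o(H)}$, so by Lemma 1 the number of rollouts is also $M^He^{o(H)}$. If the event of Lemma 1 fails, the planner stops at this count anyway.

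Each selected action has gap at most $10H\kappa$. The policy therefore loses at most $10H^2\kappa+\kappa$ in $\widehat{\mathcal T}$. Applying Lemma 1(b) and multiplying the payoffs by $H$, its loss in the original MDP is $O(H^3\kappa)\le H^{-\gamma}$. The same bound holds for the errors of the root estimates. The total failure probability is below $e^{-H}$. ∎

## 7 LOWER BOUNDS

We prove Propositions 2 and 3 together.

**Action branching** This is the familiar argument of [13]. Take a deterministic $K$-ary tree with reward $1$ at one uniformly random leaf. A planner with $n\le K^H/20$ rollouts finds that leaf with probability at most $1/20$. Otherwise it behaves as on the all-zero tree, and its recommendation there leads toward the leaf with probability $1/K$. It thus succeeds with probability at most $1/2+1/20<2/3$. This gives the bound $K^{H-o(H)}$ and settles both propositions for $B_e=1$.

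**Two distributions that $k$ probes cannot separate** Let $k=\lceil\sqrt H\rceil$. Put $w_0=0$ and $w_i=4^{i-1}$ for $1\le i\le k+1$. Let $c_i=\prod_{j\ne i}(w_i-w_j)^{-1}$. These are divided-difference coefficients, so $\sum_ic_ig(w_i)=0$ for every polynomial $g$ of degree at most $k$. In particular, the positive and negative coefficients have equal total mass. For $i\ge1$,
$$\Big|\frac{c_i}{c_0}\Big|=\prod_{j\ge1,\ j\ne i}\frac{w_j}{|w_j-w_i|}\le\frac32\cdot3^{-(i-1)}.$$
So each sign class has mass at most $\frac{13}8|c_0|$.

Each class defines a distribution on binary strings of length $4^k$: choose $i$ in the class with probability proportional to $|c_i|$, and then choose a uniform string with $w_i$ ones. Let $\mathcal D_0$ come from the class that contains $i=0$, and $\mathcal D_1$ from the other. The all-zero string has probability at least $8/13$ under $\mathcal D_0$ and probability $0$ under $\mathcal D_1$.

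The probability of any pattern on at most $k$ positions is a polynomial of degree at most $k$ in the number of ones. Hence $\mathcal D_0$ and $\mathcal D_1$ agree on every $k$ positions.

**State branching** Let $B_e>1$ and $d=H-2k-1$. The root has two actions. The first earns $0.7$ and nothing more. The second leads to $d$ chance steps.

At each chance step, $K-1$ actions lead to a sink with no reward. The remaining action draws an outcome from a fixed distribution on at most $B$ points with entropy $\ln B_e$. States record the history. After an outcome sequence $\sigma$, there are $2k$ deterministic binary choices. They select one position of a string attached to $\sigma$, and the bit at that position is the final reward.

Call $\sigma$ *typical* if its probability $P(\sigma)$ is at most $\bar p=B_e^{-d}e^{H^{2/3}}$. By Chebyshev's inequality, the typical sequences have total probability $1-o(1)$. Attach the zero string to every atypical sequence. In world $b\in\{0,1\}$, attach independent strings from $\mathcal D_b$ to the typical ones.

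In world $1$, the second root action has value at least $0.9$. In world $0$, its value has mean at most $5/13$ and variance at most $\bar p=o(1)$, so it is at most $0.5$ with probability $1-o(1)$. Up to this exceptional event, simple regret below $1/5$ requires identifying the world.

Draw the outcome sequence of each rollout in advance. Suppose that no typical sequence is drawn more than $k$ times. Then at most $k$ bits of each random string are revealed, so every transcript has the same probability in the two worlds, even for an adaptive planner. The supposition fails with probability at most
$$\binom n{k+1}\sum_{\sigma\ \rm typical}P(\sigma)^{k+1}\le n^{k+1}\bar p^{\,k}.$$
This is $o(1)$ for $n\le\frac12\bar p^{\,-k/(k+1)}=B_e^{H-o(H)}$. Averaged over the two worlds, the planner then succeeds with probability at most $1/2+o(1)$. Together with the bound for action branching, this proves Proposition 2.

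If the rollout actions are uniform, draw them in advance as well. A rollout now reaches $\sigma$ with probability at most $K^{-d}P(\sigma)$. The last bound becomes $(nK^{-d})^{k+1}\bar p^{\,k}$, which is $o(1)$ for $n\le\frac12K^d\bar p^{\,-k/(k+1)}=(KB_e)^{H-o(H)}$. This proves Proposition 3. ∎
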